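# FAILURE OF THE $L^p$ DIRICHLET PROBLEM FOR $\Delta^m$, $m\ge4$, BELOW $p=2m/(m-1)$ IN HIGH-DIMENSIONAL LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that there is an absolute constant $n_0$ with the following property. For every $m\ge4$ and $n\ge 2m+n_0$, there are a bounded Lipschitz domain in $\mathbb R^n$ and an exponent $2<p<2m/(m-1)$ for which the $L^p$ Dirichlet problem for $\Delta^m$ is not solvable, even with smooth data. Thus the Pipher–Verchota exponent $2m/(m-1)$, which is sharp for $n=2m+1$ and $n=2m+2$, is not sharp in general. The same construction gives unbounded weak solutions with smooth data in Lipschitz domains, for $\Delta^2$ when $n\ge10$ and for $\Delta^m$, $m\ge3$, when $n\ge2m+4$.

KEYWORDS: Polyharmonic operator; Lipschitz domain; $L^p$ Dirichlet problem; Unbounded solution; Homogenization.

AMS Subject Classification: 35J40, 31B30, 35B65, 35B27.

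## 1. INTRODUCTION

This paper concerns the boundary behaviour of the solution of

$$(\mathcal P)\qquad (-\Delta)^m u=f\ \text{ in }\Omega,\qquad u\in H^m_0(\Omega),$$

where $\Omega\subset\mathbb R^n$ is a bounded domain, $m\ge2$, $n>2m$ and $f\in C_c^\infty(\Omega)$. For $m=2$ this is the clamped plate problem.

Ourraoui [7] studies a critical $p$-biharmonic version of $(\mathcal P)$ and argues that its weak solutions are bounded in every bounded domain. That argument tests the equation with a truncation of $u$, which need not belong to the second order energy space, and the question is delicate even for $(\mathcal P)$. Maz'ya [6] proved boundedness in all bounded domains for $m=2$, $n=5,6,7$, and for $m\ge3$, $n=2m+1,2m+2$. Recently Li [5] obtained unbounded solutions in higher dimensions, by removing from a domain a sequence of dilates of one compact set. A domain obtained in this way is not Lipschitz.

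In a Lipschitz domain, boundary singularities are measured by the nontangential maximal function

$$\mathcal N(w)(y)=\sup\{|w(x)|:\ x\in\Omega,\ |x-y|<2\operatorname{dist}(x,\partial\Omega)\},\qquad y\in\partial\Omega .$$

**Definition 1.1.** Let $g\in C^\infty(\mathbb R^n)$. A function $v$ solves the $L^p$ Dirichlet problem $(\mathcal D_p)$ with data $g$ if $\Delta^mv=0$ in $\Omega$, if $\partial^\alpha v\to\partial^\alpha g$ nontangentially almost everywhere on $\partial\Omega$ for $|\alpha|\le m-1$, and if $\mathcal N(\nabla^{m-1}v)\in L^p(\partial\Omega)$.

This problem is solvable for $p$ near $2$ [3, 8, 12]. Put

$$p_*=\frac{2m}{m-1}.$$

Using thin cones, Pipher and Verchota [9] showed that it can fail for each $p>p_*$ when $n\ge2m+1$. Shen [10] proved solvability for $2\le p<2(n-1)/(n-3)+\varepsilon$ when $n\ge4$, with $\varepsilon>0$ depending on the domain. He also reached $p_*+\varepsilon$ for $n=2m+2$, and for $m=2$, $n=7$. So $p_*$ is the sharp exponent in all of Maz'ya's dimensions. In higher dimensions the sharp range has remained open, and as far as we know $p_*$ has been the best upper bound (see [1, 11]).

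Our main result shows that $p_*$ is not the answer.

**Theorem 1.1.** *There is an absolute constant $n_0$ such that the following holds for all $m\ge4$ and $n\ge2m+n_0$. There exist a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, a function $f\in C_c^\infty(\Omega)$ and an exponent $p\in(2,p_*)$ such that the solution of $(\mathcal P)$ satisfies*

$$\mathcal N(\nabla^{m-1}u)\notin L^p(\partial\Omega).$$

*Moreover, for some $g\in C^\infty(\mathbb R^n)$, problem $(\mathcal D_s)$ with data $g$ has no solution for any $s\ge p$.*

The method also shows that a Lipschitz boundary does not restore boundedness.

**Theorem 1.2.** *Let $m=2$ and $n\ge10$, or let $m\ge3$ and $n\ge2m+4$. There exist a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ and $f\in C_c^\infty(\Omega)$ such that the solution of $(\mathcal P)$ does not belong to $L^s(\Omega)$ for some $s<\infty$. In particular, it is unbounded.*

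The complement of our domain is a self-similar forest of thin cones. Each tree consists of many small copies of itself, whose tops stand at different heights. As one descends, the copies act on horizontal sections like a slowly increasing potential. This potential multiplies the solution by a computable factor at the top of each copy. Theorem 1.1 follows when a weighted sum of the $p_*$-th powers of these factors exceeds one.

Amplification by obstacles placed on successive scales occurs in [5]. The replacement of small obstacles by a potential, with its proof by oscillating test functions, is due to Cioranescu and Murat [2]. The new ingredients are the branching construction inside a Lipschitz graph, the criterion of Proposition 3.1, and its verification.

The last assertion of Theorem 1.1 uses the following known result.

**Theorem 1.3** ([8, 12]). *Let $\Omega$ be a bounded Lipschitz domain with connected boundary and let $g\in C^\infty(\mathbb R^n)$. Then $(\mathcal D_2)$ has exactly one solution $v$, and $\mathcal N(\nabla^mv)\in L^2(\partial\Omega)$. In particular $v-g\in H_0^m(\Omega)$.*

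## 2. PRELIMINARIES

From now on $m\ge2$, $d=n-1>2m$ and $x=(x',x_n)\in\mathbb R^d\times\mathbb R$. Balls in $\mathbb R^n$ are written $B(z,\rho)$ and $B_\rho=B(0,\rho)$, and balls in $\mathbb R^d$ carry a prime. The fundamental solutions of $(-\Delta)^m$ in these spaces are $\Gamma_n$ and $\Gamma_d$. We set

$$\mathcal E(u,v)=\int\nabla^mu\cdot\nabla^mv,\qquad \|u\|_{z,\rho}=\Big(\frac1{|B_\rho|}\int_{B(z,\rho)}|u|^2\Big)^{1/2}.$$

Let $O\subset\mathbb R^n$ be open. We use two classes of local solutions.

- For a closed set $K$, the class $\mathcal S(O,K)$ consists of those $u\in H^m_{loc}(O)$ that are $m$-harmonic in $O\setminus K$ and satisfy $\zeta u\in H^m_0(O\setminus K)$ for all $\zeta\in C_c^\infty(O)$.
- For a bounded function $P\ge0$, the class $\mathcal S(O,P)$ consists of the solutions $u\in H^m_{loc}(O)$ of $(-\Delta)^mu+Pu=0$.

Testing with $\zeta^{2m}u$ and interpolating gives the usual Caccioppoli inequality in both classes, with $P=0$ in the first:

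$$\sum_{k\le m}\rho^k\|\nabla^ku\|_{z,\rho/2}+\rho^m\|P^{1/2}u\|_{z,\rho/2}\le C(m,n)\|u\|_{z,\rho},\qquad B(z,\rho)\subset O.\tag{2.1}$$

By interior regularity, solutions in the second class are locally bounded and equicontinuous whenever their $L^2$ norms and their potentials are uniformly bounded.

The next lemma is a Campanato iteration. It says that thin obstacles hardly change the local value of a solution.

**Lemma 2.1.** *Let $0<\rho_0\le\rho_1\le\rho_2\le\infty$, with $\rho_1<\infty$ and $B(z,\rho_1)\subset O$. Put $\omega(\tau)=C_0\big((\rho_0/\tau)^{1/2}+\tau/\rho_2\big)$. Assume one of the following.*

*(i) $u\in\mathcal S(O,K)$, and for each $\tau\in[\rho_0,\rho_1]$ there is a smooth $\chi$, equal to $1$ near $K\cap\overline B(z,\tau)$, with $\sum_{k\le m}\tau^k\|\nabla^k\chi\|_{z,\tau}\le\omega(\tau)$.*

*(ii) $u\in\mathcal S(O,P)$, and $\tau^m\|P^{1/2}\|_{z,\tau}\le\omega(\tau)$ for each $\tau\in[\rho_0,\rho_1]$.*

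*Then, with $\gamma=m/(2n)$ and $C=C(m,n,C_0)$, for all $b\in\mathbb R$ and $\rho\in[\rho_0,\rho_1]$,*

$$\|u-b\|_{z,\rho}\le C\|u-b\|_{z,\rho_1}+C|b|\big((\rho_0/\rho)^\gamma+(\rho_1/\rho_2)^\gamma\big).$$

*Proof.* Fix $\tau$, write $\omega=\omega(\tau)$, and rescale $B(z,\tau)$ to $B_1$. Let $T=\zeta(-\Delta)^mu$, where $\zeta\in C_c^\infty(B_{1/2})$ equals $1$ on $B_{1/4}$. For smooth $\psi$, the number $\langle T,\psi\rangle$ equals $\mathcal E(u,\chi\zeta\psi)$ in case (i) and $-\int Pu\zeta\psi$ in case (ii). By (2.1) and the embedding $H^{m+n}\subset C^m$,

$$\|T\|_{H^{-m}}\le C\|u\|_{0,1},\qquad \|T\|_{H^{-m-n}}\le C\omega\|u\|_{0,1}.$$

Interpolation gives $\|T\|_{H^{-2m}}\le C\omega^{2\gamma}\|u\|_{0,1}$. Hence $\Gamma_n*T$ obeys the same bound in $L^2(B_1)$.

The function $w=u-\Gamma_n*T$ is $m$-harmonic in $B_{1/4}$. Apply interior estimates to $w-b$ and put $b'=w(0)$. For a small $\vartheta=\vartheta(m,n)$ we obtain

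$$\|u-b'\|_{0,\vartheta}\le\tfrac12\|u-b\|_{0,1}+C\omega^{2\gamma}\|u\|_{0,1},\qquad |b'-b|\le C_1\|u-b\|_{0,1}+C\omega^{2\gamma}\|u\|_{0,1},$$

where $C_1\ge1$.

Iterate at the radii $\tau_k=\vartheta^k\rho_1\ge\rho$, starting from $b_0=b$. The quantities $X_k=|b_k-b|+2C_1\|u-b_k\|_{z,\tau_k}$ satisfy

$$X_{k+1}\le X_k+C\omega(\tau_k)^{2\gamma}(|b|+X_k).$$

Therefore $X_k\le e^{C\sigma}X_0+|b|(e^{C\sigma}-1)$, where

$$\sigma=\sum_{\tau_k\ge\rho}\omega(\tau_k)^{2\gamma}\le C\big((\rho_0/\rho)^\gamma+(\rho_1/\rho_2)^\gamma\big)\le 2C.$$

The last radius is comparable with $\rho$, and the lemma follows. □

Let $\dot H^m$ be the completion of $C_c^\infty(\mathbb R^d)$ in the norm $\|\nabla^mU\|_2$. Since $d>2m$, Hardy's inequality holds in it:

$$\big\||x'|^{k-m}\nabla^kU\big\|_2\le C\|\nabla^mU\|_2,\qquad 0\le k\le m.$$

For $0\le V\in C_c(\mathbb R^d)$ define

$$\operatorname{cap}V=\min_{U\in\dot H^m}\int|\nabla^mU|^2+V(1-U)^2 .$$

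Let $U_V$ be the minimizer and put $u_V=1-U_V$. The Euler equation gives

$$(-\Delta)^mu_V+Vu_V=0,\qquad u_V=1-\Gamma_d*(Vu_V),\qquad \operatorname{cap}V=\int Vu_V.$$

Thus $u_V$ is continuous and tends to $1$ at infinity. If potentials supported in a fixed ball converge uniformly, the corresponding functions $u_V$ converge locally uniformly. This follows from the energy bound, interior regularity and uniqueness.

If $V\ne0$, the minimizer is nonzero. Consequently

$$\operatorname{cap}V<\int V,\qquad \lambda\mapsto\lambda^{-1}\operatorname{cap}(\lambda V)\ \text{ is strictly decreasing on }(0,\infty).\tag{2.2}$$

## 3. PROOF OF THE MAIN RESULTS

Fix nonnegative, nonzero functions $Q_1,\dots,Q_\nu\in C_c(\mathbb R^d)$, and switch them on one after another:

$$V^s=Q_1+\dots+Q_{l-1}+(s-l+1)Q_l\quad(l-1\le s\le l),\qquad V=V^\nu .$$

Define

$$\mathcal G_p=\frac1{\operatorname{cap}V}\sum_{l=1}^\nu\int_{l-1}^l\int_{\mathbb R^d}|u_{V^s}|^p\,Q_l\,dx'\,ds .$$

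Both theorems will follow from the next criterion.

**Proposition 3.1.** *Let $m\ge2$, $d>2m$ and $n=d+1$.*

*(a) If $\mathcal G_{p_*}>1$, there are $\Omega$, $f$ and $p$ with the properties stated in Theorem 1.1.*

*(b) If $|u_V(y)|>1$ at some point $y$ with $Q_\nu(y)>0$, there are $\Omega$ and $f$ with the properties stated in Theorem 1.2.*

### (1) A self-similar obstacle

Put $F=\operatorname{cap}V$ and $\Lambda=\max V$. Choose $R\ge1$ with $\operatorname{supp}V\subset B'_{R/2}$. For an integer $q\ge1$ set

$$J=\nu q,\qquad V_j=V^{j/q},\qquad W_j=V_j-V_{j-1},\qquad P_q(x)=\sum_{j=1}^JW_j(x')\mathbf 1_{\{x_n<-j\}}.$$

For small $h>0$, divide the lattice $h\mathbb Z^d$ into cubic blocks of side comparable to $h^{1/2}$. In a block with $M$ points, give the label $j$ to $\lfloor M\min W_j/\Lambda\rfloor$ points, the minimum being taken over the block. Since $\sum W_j\le\Lambda$, this can be done with at most one label per point.

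Let $z_1',\dots,z_N'\in B'_{R/2}$ be the labelled points and $j(i)$ their labels. Define $r$ by

$$r^{d-2m}=\Lambda h^d/F .$$

As $h\to0$ with $q$ fixed, we have $r/h\to0$ and, weakly as measures,

$$r^{d-2m}\sum_{j(i)=j}\delta_{z_i'}\rightharpoonup \frac{W_j}F\,dx'.\tag{3.1}$$

Put $z_i=(z_i',-j(i))$ and $S_i(x)=z_i+rx$. Let $E$ be the nonempty compact set with $E=\bigcup_i S_i(E)$, which exists by [4]. For $r\le1/2$ it lies in $\overline{B'_R}\times[-2J,0]$. Let $E'$ be its projection on $\mathbb R^d$, and let $E_i'=z_i'+rE'$.

For $\varepsilon\ge0$ define

$$K_\varepsilon=E+\{y:\ y_n\le0,\ |y'|\le\varepsilon|y_n|\}.$$

Then $K_\varepsilon=\bigcup_i S_i(K_\varepsilon)$, and the closed sets $K_\varepsilon$ decrease to $K_0$ as $\varepsilon\downarrow0$. For $\varepsilon>0$, the set $K_\varepsilon$ is the subgraph of the Lipschitz function

$$\varphi(x')=\max_{e\in E}\big(e_n-|x'-e'|/\varepsilon\big).$$

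For $\varepsilon=0$ we have

$$E_i'\times(-\infty,-j(i)-2Jr]\ \subset\ S_i(K_0)\ \subset\ E_i'\times(-\infty,-j(i)].\tag{3.2}$$

### (2) The obstacle acts like the potential $P_q$

**Lemma 3.2.** *Fix $q$, and let $h\to0$ along a sequence. If $u_h\in\mathcal S(O,K_0)$, where $K_0$ is the set built with spacing $h$, and if $u_h\rightharpoonup u$ in $H^m_{loc}(O)$, then $u\in\mathcal S(O,P_q)$.*

*Proof. Step 1: the capacity of $E'$.* Let $F_h$ be the infimum of $\int|\nabla^m\phi|^2$ over all $\phi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $E'$. Clearly $F_h\le C$.

For a lower bound, let $I(\mu)=\iint|x'-y'|^{2m-d}d\mu\,d\mu$. Given a probability measure $\mu$ on $\overline{B'_R}$, let $\tilde\mu$ be the average of its images under the maps $x'\mapsto z_i'+rx'$. Since $N\ge ch^{-d}$ and the points $z_i'$ lie on the lattice,

$$I(\tilde\mu)\le\frac{I(\mu)}{Nr^{d-2m}}+\frac C{N^2}\sum_{i\ne i'}|z_i'-z_{i'}'|^{2m-d}\le\frac{I(\mu)}{Nr^{d-2m}}+C .$$

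By (3.1) and (2.2), $Nr^{d-2m}\to F^{-1}\int V>1$. Iterate the map $\mu\mapsto\tilde\mu$, starting from normalized Lebesgue measure. A weak limit $\mu$ is supported on $E'$ and satisfies $I(\mu)\le C$, uniformly for small $h$. For each competitor $\phi$,

$$1=\int\phi\,d\mu\le CI(\mu)^{1/2}\|\nabla^m\phi\|_2 .$$

Thus $F_h\ge c>0$. Passing to a subsequence, we may assume $F_h/F\to\lambda\in(0,\infty)$.

*Step 2: correctors.* Let $U_h\in\dot H^m$ be the limit of a minimizing sequence for $F_h$. The distribution $(-\Delta)^mU_h$ is supported on $E'$, has total mass $F_h$, and is bounded in $H^{-m}$. Representing $U_h$ as its convolution with $\Gamma_d$ gives

$$|\nabla^kU_h(x')|\le C_k|x'|^{2m-d-k}\qquad(|x'|\ge2R).\tag{3.3}$$

Take $\zeta\in C_c^\infty(B'_{1/2})$ equal to $1$ on $B'_{1/4}$, and put

$$\phi_i(x')=\zeta\Big(\frac{x'-z_i'}h\Big)\,U_h\Big(\frac{x'-z_i'}r\Big),\qquad \Phi_j=\sum_{j(i)\le j}\phi_i\quad(0\le j\le J).$$

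The $\phi_i$ have disjoint supports, and Hardy's inequality gives $\int|\nabla^m\phi_i|^2\le Cr^{d-2m}$. So $\Phi_j$ is bounded in $H^m(\mathbb R^d)$. By Poincaré's inequality on balls of radius $h$, it tends to zero in $H^{m-1}$, and hence weakly in $H^m$.

Furthermore $(-\Delta)^m\phi_i=T_i-g_i$. Here $T_i$ is supported on $E_i'$ and has mass $F_hr^{d-2m}$, while $g_i$ is smooth and supported in $h/4\le|x'-z_i'|\le h/2$. By (3.3), $|g_i|\le Cr^{d-2m}h^{-d}\le C$. Since $\phi_i$ has compact support, $\int g_i=F_hr^{d-2m}$. Thus (3.1) yields

$$\sum_{j(i)\le j}g_i\rightharpoonup\lambda V_j\quad\text{weakly* in }L^\infty(\mathbb R^d).\tag{3.4}$$

*Step 3: the limit equation.* Regard $\Phi_j$ as a function on $\mathbb R^n$. Let $\psi\in C_c^\infty(O)$, and suppose that the projection of $K_0\cap\operatorname{supp}\psi$ lies in $\bigcup_{j(i)\le j}E_i'$. Then $\psi(1-\Phi_j)\in H_0^m(O\setminus K_0)$, so

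$$\mathcal E(u_h,\psi)=\mathcal E(u_h,\psi\Phi_j)=\int\psi\,\nabla^mu_h\cdot\nabla^m\Phi_j+o(1)=\mathcal E(\psi u_h,\Phi_j)+o(1).\tag{3.5}$$

The second equality uses $\Phi_j\to0$ in $H^{m-1}_{loc}$. The third uses $\nabla^m\Phi_j\rightharpoonup0$ and the strong convergence of $u_h$ in $H^{m-1}_{loc}$.

Suppose first that $\operatorname{supp}\psi$ lies in the slab $-j-1<x_n<-j$. For $j=0$ this means $x_n>-1$, and for $j=J$ it means $x_n<-J$. By (3.2), for small $h$ the set $K_0$ coincides near $\operatorname{supp}\psi$ with $\bigcup_{j(i)\le j}E_i'\times\mathbb R$. So (3.5) applies, and the distributions $T_i$ annihilate $\psi u_h$. By (3.4),

$$\mathcal E(u,\psi)=-\lambda\int V_ju\psi.$$

For arbitrary $\psi$ we may use (3.5) with $j=J$. If $\psi$ is supported in a fixed compact subset of $O$ and within distance $\tau$ of the planes $x_n=-1,\dots,-J$, the integral in (3.5) gives

$$|\mathcal E(u,\psi)|\le C\tau^{1/2}\|\psi\|_\infty.$$

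Split a general test function by cutoffs in $x_n$ and let $\tau\to0$. This proves $u\in\mathcal S(O,\lambda P_q)$.

*Step 4: $\lambda=1$.* Along a further subsequence, $U_h\rightharpoonup U$ in $\dot H^m$. On $\{x_n<-J-1\}$ the set $K_0$ is $E'\times\mathbb R$, so Step 3 applies there to the functions $1-U_h(x')$. It shows that $U=U_{\lambda V}$.

Take $\chi_0\in C_c^\infty(B'_{2R})$ equal to $1$ near $\overline{B'_R}$. Then

$$\lambda F=\lim F_h=\lim\int_{\mathbb R^d}\nabla^mU_h\cdot\nabla^m\chi_0=\lambda\int Vu_{\lambda V}=\operatorname{cap}(\lambda V).$$

Since $F=\operatorname{cap}V$, (2.2) forces $\lambda=1$. □

### (3) Slowly varying potentials

**Lemma 3.3.** *For each $\delta>0$ there are $\eta\in(0,1)$ and $q_0$ with the following property. If $q\ge q_0$, $L\ge20(R+J)$, $u\in\mathcal S(B_L,P_q)$ and $\|u-1\|_{0,L}\le\eta$, then*

$$|u(x',-j)-u_{V_j}(x')|\le\delta\qquad(|x'|\le R,\ 1\le j\le J).$$

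*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$, $q\to\infty$ and $j/q\to s\in[0,\nu]$. Translate the point $(0,-j)$ to the origin.

All the potentials are bounded by $\Lambda$ and supported in $|x'|\le R$. Since $d-2m\ge1$, Lemma 2.1(ii) applies with $\rho_0=1$, $\rho_1=L/2$, $\rho_2=\infty$ and a fixed $C_0$. It gives

$$\|u-1\|_{0,\rho}\le C(\eta+\rho^{-\gamma})\qquad(1\le\rho\le L/2).$$

The translated potentials converge locally uniformly to $V^s(x')$. Hence a subsequence of the solutions converges locally uniformly to some $w\in\mathcal S(\mathbb R^n,V^s)$ with $\|w-1\|_{0,\rho}\to0$ as $\rho\to\infty$.

The function $u_{V^s}(x')$ has these same two properties. Apply Lemma 2.1(ii) to the difference, with $b=0$, and let $\rho_1\to\infty$. We obtain $w=u_{V^s}$. Since also $u_{V_j}\to u_{V^s}$ locally uniformly, this is a contradiction. □

### (4) Passing from one generation to the next

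**Lemma 3.4.** *Let $0<\delta<1$. Take $\eta$ and $q_0$ from Lemma 3.3 applied with $\delta$, and fix $q\ge q_0$. Choose $L$ sufficiently large, then $h$ sufficiently small, and then $\varepsilon>0$ sufficiently small. Then for every $u\in\mathcal S(B_L,K_\varepsilon)$ with $\|u-1\|_{0,L}\le\eta$ there are numbers $A_1,\dots,A_N$ such that*

$$|A_i-u_{V_{j(i)}}(z_i')|\le\delta,\qquad\|u-A_i\|_{z_i,rL}\le\delta\eta .\tag{3.6}$$

*Proof.* We first treat $\varepsilon=0$, with $\delta\eta/2$ in the second inequality.

With $\chi_0$ as above, the function $\chi=\sum_i\chi_0((x'-z_i')/r)$ equals $1$ near $K_0$. At most $C(1+(\tau/h)^d)$ of its terms meet a ball of radius $\tau$. For $r\le\tau\le1$ and $k\le m$ it follows that

$$\tau^{2k}\|\nabla^k\chi\|_{z_i,\tau}^2\le C\Big(\frac r\tau\Big)^{d-2m}\Big(1+\frac{\tau^d}{h^d}\Big)\le C\Big(\frac r\tau+\tau^2\Big).$$

So Lemma 2.1(i) applies at every $z_i$, with $\rho_0=r$, $\rho_2=1$ and a constant independent of $h$ and $L$.

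Fix $L$, and suppose that the assertion fails for solutions $u_h$ with $h\to0$. By (2.1) and Lemma 3.2, a subsequence converges in $L^2_{loc}(B_L)$ to some $u\in\mathcal S(B_L,P_q)$ with $\|u-1\|_{0,L}\le\eta$. Put $A_i=u(z_i)$. Lemma 3.3 gives the first inequality in (3.6). It also bounds $|A_i|$ independently of $h$ and $L$.

For fixed $\rho_1\le1$ and small $h$, Lemma 2.1 gives

$$\|u_h-A_i\|_{z_i,rL}\le C\|u_h-u(z_i)\|_{z_i,\rho_1}+C(L^{-\gamma}+\rho_1^\gamma).$$

Let $h\to0$ and then $\rho_1\to0$. Since $u$ is continuous,

$$\limsup_{h\to0}\ \max_i\|u_h-A_i\|_{z_i,rL}\le CL^{-\gamma}.$$

This is a contradiction if $L$ was chosen with $CL^{-\gamma}<\delta\eta/2$.

Now fix $L$ and $h$, and suppose that (3.6) fails for solutions $u_\varepsilon$ with $\varepsilon\to0$. A subsequence converges weakly in $H^m_{loc}(B_L)$, and strongly in $L^2_{loc}(B_L)$, to some $u$ with $\|u-1\|_{0,L}\le\eta$.

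This limit belongs to $\mathcal S(B_L,K_0)$. Indeed, $K_0\subset K_\varepsilon$, and each compact set disjoint from $K_0$ is disjoint from $K_\varepsilon$ for small $\varepsilon$. The numbers $A_i$ already found for $u$ therefore satisfy (3.6) for $u_\varepsilon$ when $\varepsilon$ is small. This is again a contradiction. □

### (5) Proof of Proposition 3.1

*Choice of parameters.* Put

$$\kappa_i=\big(|u_{V_{j(i)}}(z_i')|-2\delta\big)_+ .$$

In case (a), fix $\delta$ so small that the expression defining $\mathcal G_{p_*}$ still exceeds $1$ when $|u_{V^s}|$ is replaced by $(|u_{V^s}|-2\delta)_+$. Fix $q\ge q_0$ so large that the corresponding Riemann sum in $s$ exceeds $1$. By (3.1), for all small $h$,

$$\sum_ir^{d-2m}\kappa_i^{p_*}>1.\tag{3.7}$$

In case (b), fix $\delta<1$ with $|u_V(y)|>1+3\delta$, and any $q\ge q_0$. For small $h$, (3.1) provides a point $z_i'$ near $y$ with label $J$ and $\kappa_i>1$.

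In both cases choose $L$, $h$ and $\varepsilon$ as in Lemma 3.4. We also require

$$L\ge20(R+J),\qquad r(R+L)+\varepsilon L<h/2,\qquad 3\varepsilon L\le R.$$

Within $B_L$, the set $S_i(K_\varepsilon)$ has horizontal distance at most $rR+\varepsilon L$ from $z_i'$. Hence the balls $S_i(B_L)$ are disjoint subsets of $B_L$, and

$$K_\varepsilon\cap S_i(B_L)=S_i(K_\varepsilon\cap B_L).\tag{3.8}$$

Define

$$\Omega=\{x:\ |x'|<3L,\ \varphi(x')<x_n<3L\}.$$

This is a bounded Lipschitz domain with connected boundary, and $\Omega\cap B_L=B_L\setminus K_\varepsilon$.

*The initial solution.* We have $K_\varepsilon\cap B_{3L}\subset\{|x'|\le2R\}$. Choose cutoffs with values in $[0,1]$ as follows:

- $\chi_1\in C_c^\infty(B'_{3R})$ equals $1$ near $\overline{B'_{2R}}$;
- $\zeta\in C_c^\infty(B_{3L})$ equals $1$ on $B_{2L}$;
- $\xi\in C_c^\infty(B_{2L})$ equals $1$ on $B_L$.

Put

$$w=\zeta(x)(1-\chi_1(x'))\in C_c^\infty(\Omega),\qquad f=(1-\xi)(-\Delta)^mw,$$

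and let $u$ solve $(\mathcal P)$. Since $f=0$ on $B_L$, we have $u\in\mathcal S(B_L,K_\varepsilon)$.

The difference $w-u$ solves the Dirichlet problem with right-hand side $-\xi(-\Delta)^m\chi_1$. This function is bounded independently of $L$ and is supported in $B'_{3R}\times(-2L,2L)$. Hardy's inequality in $x'$ gives first $\|\nabla^m(w-u)\|_2^2\le CL$, and then $\int_{B_L}|w-u|^2\le CL^{2m+1}$. Therefore

$$\|u-1\|_{0,L}\le C(m,n,R)\,L^{(2m-d)/2}.$$

We may assume that $L$ was chosen so that the right side is at most $\eta$.

*Iteration.* If $\kappa_i>0$, then (3.6) gives $|A_i|\ge\kappa_i+\delta$. In view of (3.8), the function $(u\circ S_i)/A_i$ again satisfies the hypotheses of Lemma 3.4.

Proceed by induction. For each word $\mathbf i=(i_1,\dots,i_k)$ with all $\kappa_{i_l}>0$, write $S_{\mathbf i}=S_{i_1}\circ\dots\circ S_{i_k}$. We obtain a number $A_{\mathbf i}$ with

$$|A_{\mathbf i}|\ge\kappa_{i_1}\cdots\kappa_{i_k},\qquad \frac{u\circ S_{\mathbf i}}{A_{\mathbf i}}\in\mathcal S(B_L,K_\varepsilon),\qquad\Big\|\frac{u\circ S_{\mathbf i}}{A_{\mathbf i}}-1\Big\|_{0,L}\le\eta .\tag{3.9}$$

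*Proof of (b).* Use the words $(i,\dots,i)$ with $\kappa_i>1$. For $s\ge2$, (3.9) gives $\int_\Omega|u|^s\ge c\,(r^n\kappa_i^s)^k$ for every $k$. The integral is therefore infinite for large $s$.

*Proof of (a).* Let $D=B((0,2),1)$. We claim that there is $c_0>0$ such that

$$\sup_D|\nabla^{m-1}v|>c_0\quad\text{whenever } v\in\mathcal S(B_L,K_\varepsilon),\ \|v-1\|_{0,L}\le\eta .$$

If not, (2.1) and compactness produce such a $v$ with $\nabla^{m-1}v=0$ on $D$. The set $B_L\setminus K_\varepsilon$ is connected, because each of its points can be moved vertically into the upper half-ball. By analyticity, $\nabla^{m-1}v=0$ on that set. The same holds almost everywhere on $K_\varepsilon\cap B_L$, where $v$ vanishes. So $v$ is a polynomial that vanishes on an open set. Thus $v=0$, which contradicts $\eta<1$.

For $x\in D$ we have $1\le\operatorname{dist}(x,K_\varepsilon)\le L/5$. The set

$$\{y\in\partial K_\varepsilon:\ |x-y|<2\operatorname{dist}(x,K_\varepsilon)\}$$

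therefore lies in $B_L$. It contains a surface ball of radius $1$, so its measure is bounded below independently of $x$. By (3.8), (3.9) and scaling, for every word of length $k$,

$$\int_{\partial\Omega\cap S_{\mathbf i}(B_L)}\mathcal N(\nabla^{m-1}u)^p\ \ge\ c\,r^{kd}\big(r^{-k(m-1)}|A_{\mathbf i}|\big)^p .$$

The balls belonging to different words of length $k$ are disjoint. Summing, we obtain

$$\int_{\partial\Omega}\mathcal N(\nabla^{m-1}u)^p\ \ge\ c\Big(\sum_ir^{d-(m-1)p}\kappa_i^p\Big)^k .$$

At $p=p_*$ the sum in parentheses is the one in (3.7). It is a finite sum, so it also exceeds $1$ for some $p\in(2,p_*)$. Letting $k\to\infty$ shows that $\mathcal N(\nabla^{m-1}u)\notin L^p(\partial\Omega)$.

Finally, let $g=\Gamma_n*f\in C^\infty(\mathbb R^n)$. A solution of $(\mathcal D_s)$ with data $g$ and $s\ge p$ would also solve $(\mathcal D_2)$. By Theorem 1.3 it would be the variational solution $g-u$. But $\mathcal N(\nabla^{m-1}(g-u))\notin L^p(\partial\Omega)$, so no such solution exists. □

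### (6) Potentials concentrated near spheres

It remains to find suitable functions $Q_l$. Let $\mu\ge0$ be a finite radial measure supported in a compact annulus of $\mathbb R^d\setminus\{0\}$. Define $u_\mu$ and $\operatorname{cap}\mu$ as before, minimizing over radial functions. This agrees with the earlier definition when $\mu$ has a continuous density.

Bounded sets of radial functions in $\dot H^m$ are uniformly bounded and equicontinuous on each such annulus. Hence $u_\mu$ and $\operatorname{cap}\mu$ depend continuously on $\mu$ under weak convergence in a fixed annulus, the convergence of $u_\mu$ being locally uniform away from the origin. By dominated convergence, $\mathcal G_p$ is continuous too. It therefore suffices to prove strict inequalities for $Q_l=M\sigma_l$, where $\sigma_l$ is the uniform probability measure on a sphere $|x'|=R_l$.

Put $\beta=d/2-m$, and let $(a)_j$ denote the rising factorial. For $|x'|\le R_l$,

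$$\int|x'-y'|^{-2\beta}d\sigma_l(y')=R_l^{-2\beta}H\big(|x'|^2/R_l^2\big),\qquad H(y)=\sum_{j=0}^{m-1}\frac{(\beta)_j(1-m)_j}{j!\,(d/2)_j}\,y^j .$$

Indeed, the left side is continuous, radial and $m$-harmonic inside the sphere. It is thus a polynomial in $|x'|^2$, whose coefficients are found by applying $\Delta^j$ at the origin.

The Chu–Vandermonde identity evaluates $H$ and its derivatives at $1$. It gives

$$\frac1{H(1)}=\prod_{i=0}^{m-2}\frac{d/2+i}{m+i},\qquad \Theta(y):=\frac{H(y)}{H(1)}=\sum_{j=0}^{m-1}\frac{(\beta)_j}{j!}\,\pi_{m,j}(1-y)^j,\tag{3.10}$$

where

$$\pi_{m,j}=\prod_{i=0}^{j-1}\frac{m-1-i}{2m-2-i}.$$

**Proof of Theorem 1.2.** Take $R_1=1$. The equation $u_\mu=1-\Gamma_d*(u_\mu\mu)$ shows that

$$u_{M\sigma_1}(0)\to1-\frac1{H(1)}\qquad(M\to\infty).$$

For $m=2$ we have $1/H(1)=d/4$, which exceeds $2$ when $d\ge9$. For $d=2m+3$ the product in (3.10) equals $\prod_{i=m}^{2m-2}(1+\frac3{2i})$. This is $33/16$ for $m=3$. It increases with $m$, since $(1+\frac3{4m})^2>1+\frac3{2m}$. The product in (3.10) also increases with $d$.

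In all the dimensions of the theorem we therefore have $u_{M\sigma_1}(y)<-1$ for large $M$ and some $y\ne0$ near the origin. Approximate $M\sigma_1$ by a continuous radial $Q_1$. Let $Q_2$ be a sufficiently small continuous bump with $Q_2(y)>0$. Then $u_{Q_1+Q_2}(y)<-1$, and Proposition 3.1(b) applies. □

**Proof of Theorem 1.1.** Take radii $1=R_1>\dots>R_\nu$ and $Q_l=M\sigma_l$. The matrix

$$G_{ll'}=\iint\Gamma_d(x'-y')\,d\sigma_l(x')\,d\sigma_{l'}(y')$$

is positive definite. Let $G^{(l)}$ be its leading block of size $l-1$, and let $v_l=(G_{l'l})_{l'<l}$. Define

$$b_l=1-v_l^T(G^{(l)})^{-1}\mathbf 1,\qquad g_l=G_{ll}-v_l^T(G^{(l)})^{-1}v_l>0,\qquad c_l=\frac{b_l^2}{g_l}.$$

Define $b_l^M$ and $g_l^M$ in the same way, with $G^{(l)}+M^{-1}I$ in place of $G^{(l)}$.

Let $\mu=M(\sigma_1+\dots+\sigma_{l-1})+\tau\sigma_l$. The equation for $u_\mu$, restricted to the spheres, is a finite linear system. Eliminating the first $l-1$ unknowns shows that $u_\mu=b_l^M/(1+\tau g_l^M)$ on the $l$-th sphere. Consequently, as $M\to\infty$,

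$$\int_0^M\Big|\frac{b_l^M}{1+\tau g_l^M}\Big|^p d\tau\to\frac{c_l|b_l|^{p-2}}{p-1},$$

$$\operatorname{cap}\Big(M\sum_l\sigma_l\Big)=\mathbf 1^T(G+M^{-1}I)^{-1}\mathbf 1\to\sum_lc_l .$$

The resulting limit of $\mathcal G_p$ does not change when $G$ is multiplied by a constant. We may thus normalize

$$G_{ll'}=R_l^{-2\beta}\,\Theta(R_{l'}^2/R_l^2)\qquad(l\le l'),$$

so that $b_1=c_1=1$. Since $p_*-2=\frac2{m-1}$ and $p_*-1=\frac{m+1}{m-1}$, Proposition 3.1(a) applies as soon as

$$\sum_{l\ge2}c_l\Big((m-1)|b_l|^{2/(m-1)}-(m+1)\Big)>2.\tag{3.11}$$

Put

$$\theta_m(t)=\sum_{j=0}^{m-1}\pi_{m,j}\frac{(2t)^j}{j!}.$$

Each $\pi_{m,j}$ is nondecreasing in $m$, so $\theta_m(t)$ is too, for $t>0$. By (3.10), $\Theta(1-2t/\beta)\ge\theta_m(t)$, and for fixed $m$ the left side tends to $\theta_m(t)$ as $\beta\to\infty$.

*The case $m\ge5$.* Take two spheres, with $R_2^2=y=1-5/\beta$. Then

$$|b_2|=\Theta(y)-1,\qquad c_2=\frac{(\Theta(y)-1)^2}{y^{-\beta}-\Theta(y)^2}.$$

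Since $e^5<148.5$, we have $y^{-\beta}<148.5$ once $\beta$ exceeds an absolute constant. Also

$$\theta_5(t)=1+t+\tfrac37t^2+\tfrac2{21}t^3+\tfrac1{105}t^4,\qquad \theta_7(t)\ge1+t+\tfrac5{11}t^2+\tfrac4{33}t^3+\tfrac2{99}t^4+\tfrac1{495}t^5 .$$

These formulas give $\theta_5(5/2)>8$ and $\theta_7(5/2)>9.2$.

For $m=5,6$ it follows that $|b_2|>7$ and $c_2>49/84.5>0.57$. The bracket in (3.11) exceeds $4\sqrt7-6$ or $5\cdot7^{2/5}-7$, respectively. Both numbers exceed $3.75$, so (3.11) holds.

For $m\ge7$ it follows that $|b_2|>8.2>e^2$ and $c_2>67.24/63.86>1$. The bracket is at least $2\log|b_2|-2>2$, so (3.11) holds again.

*The case $m=4$.* Take three spheres, with $R_2^2=y$, $R_3^2=y^2$ and $y=1-4/\beta$. Here $\theta_4(t)=1+t+\frac25t^2+\frac1{15}t^3$. As $\beta\to\infty$,

$$G\to\begin{pmatrix}1&a&b\\a&X&aX\\b&aX&X^2\end{pmatrix},\qquad a=\theta_4(2)=\frac{77}{15},\quad b=\theta_4(4)=\frac{47}3,\quad X=e^4 .$$

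For this matrix,

$$b_2=1-a=-\frac{62}{15},\qquad g_2=X-a^2=28.24\ldots,$$

$$b_3=1-b-\frac{a(X-b)}{g_2}\,b_2=14.57\ldots,\qquad g_3=X^2-b^2-\frac{a^2(X-b)^2}{g_2}=1321.5\ldots$$

For large $\beta$ we therefore have $|b_2|>4$, $c_2>0.6$, $|b_3|>14$ and $c_3>0.15$. Since $4^{2/3}>2.5$ and $14^{2/3}>5$, the left side of (3.11) exceeds $0.6\cdot2.5+0.15\cdot10=3$.

Thus (3.11) holds for every $m\ge4$ once $\beta$ exceeds an absolute constant. Since $n=2m+2\beta+1$, the theorem follows. □

**Remark 3.1.** Let $m=2$, let $u$ and $f$ be as in Theorem 1.2, and put $2^*=2n/(n-4)$ and $V=(1+|u|^{2^*-1})^{-1}$. Then

$$\Delta^2u=V|u|^{2^*-2}u+\tilde f,$$

where $V>0$ and $\tilde f=f-V|u|^{2^*-2}u$ are bounded. Weak solutions of the equation considered in [7] can therefore be unbounded, already for $p=2$ in a Lipschitz domain.

**Remark 3.2.** Proposition 3.1 holds for every $m\ge2$, but we have not found potentials with $\mathcal G_{p_*}>1$ for $m=2$ or $m=3$. Theorem 1.1 leaves these two orders open. It also does not determine the critical exponent for $m\ge4$, or the least admissible $n_0$.
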